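# Partial Group AUC Fairness on Sliding Windows Forces Statistical Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Group AUC fairness fixes a single number, and two groups can satisfy it while their score distributions are mutually singular. He, Huang, Yao and Lin recently localized this criterion, along with statistical parity, to an interval of percentiles. We ask what happens when the interval slides. Suppose partial group AUC fairness holds on every window of relative width $\omega$. We prove that the score distributions are then within $\omega$ in total variation, and that the statistical parity gap is at most $\omega/(2\lfloor 1/\omega\rfloor)\approx\omega^2/2$. The first bound is attained for every $\omega$, and the second whenever $1/\omega$ is an integer. With tolerance $\kappa$ on each window, the worst-case gap is $\Theta(\omega^2+\omega\sqrt\kappa\,\ln(1/\kappa))$. Two distinct widths force exact parity if and only if their sum is at most one. No density bounds or assumptions on the model are needed. The proofs rest on the fact that the constraints carry the disparity from one window to the next by a Burgers-type flow.

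## 1 Introduction

A score used in high-stakes decisions is often required to have the same distribution in every protected group. Because this is costly, He et al. (2025) proposed to require it only on an interval of within-group percentiles. They localize a second, much weaker criterion in the same way. *Partial group AUC fairness* asks that, among people whose rank lies in the interval, a random member of one group outranks a random member of another with probability one half. On a single interval this says little, and the parity gap there can still be $1/2$.

The contested interval, however, need not stay in one place. For example, a lender's approval rate moves with the economy, and the band of borderline applicants moves with it. A natural response is to keep the weak criterion and require it on every window of a given width $\omega$. How much disparity does this family of constraints leave?

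A first-order calculation suggests that it leaves a good deal. The AUC imbalance on a window is roughly proportional to the integral, over that window, of the gap between the groups' distribution functions. Every $\omega$-periodic gap of mean zero passes such a test. One would therefore expect that a parity gap of order $\omega$ is possible, that the distributions can remain mutually singular, and that two widths with rational ratio never force parity.

We show that all three expectations are wrong. The exact constraint makes the set where the gap exceeds $d$ periodic with period $\omega-d$. Different levels thus drift apart, as in Burgers' equation, and a large gap would have to overturn like a breaking wave. Distribution functions are monotone, so this cannot happen. This mechanism gives sharp bounds for exact constraints (Theorem 6.1), matching upper and lower bounds under a tolerance (Theorem 6.2), and a complete answer for two widths (Theorem 6.3). We know of no earlier result that derives a vanishing parity gap from AUC constraints on rank windows.

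## 2 Related Works

AUC-based fairness metrics were developed by Borkan et al. (2019), Kallus and Zhou (2019) and Vogel et al. (2021), among others. Vogel et al. (2021, Section 3.2) point out that equality of two AUCs only makes two ROC curves cross at an uncontrolled point. They therefore turn to pointwise ROC constraints. Under upper and lower density bounds, their Proposition 1 gives a uniform guarantee that is linear in the spacing of those constraints. Our results show that AUC constraints alone also give a guarantee at every threshold, once they are imposed on overlapping windows.

The metrics we study are those of He et al. (2025, Definitions 4.2 and A.1), who enforce them on a prescribed interval by difference-of-convex programming. Charpentier et al. (2026) and Le et al. (2026) derive optimal regression functions under localized parity, and Liu et al. (2025) study a cross-group AUC on the top-scoring region. These works do not deduce parity from AUC constraints. The statistic on one window is a trimmed Mann–Whitney functional, whose sampling theory is given by Girling (2000).

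Recovering a function from its integrals over translates of a set is the Pompeiu problem. Its two-radius theorems exclude exceptional ratios of radii (Zalcman, 1972), and the local version also restricts their sum (Berenstein and Gay, 1986). Our problem is nonlinear and has no exceptional ratios other than one. The proof of Theorem 6.3 applies the two-period principle of Fine and Wilf (1965) to each level set.

The decay of periodic waves under a convex conservation law is classical (Lax, 1957), and it is the intuition behind the rate $\omega^2$. Khanin et al. (2005) showed that a bounded time-dependent potential can drive Lagrangian minimizers to logarithmically large velocities. Their result suggested the logarithm in Theorem 6.2. It does not apply directly, because our Hamiltonian $p|p|$ is not convex and our examples must be free of shocks. Our upper bound uses a three-point comparison in the spirit of the doubling of variables of Crandall and Lions (1983).

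## 3 Preliminary and Notations

Let $h$ be the score of a random individual and $\gamma\in\mathcal G$ the individual's group, where $2\le|\mathcal G|<\infty$. As in He et al. (2025), $h$ has an absolutely continuous distribution in each group. Write $\bar F_k(\theta)=\Pr(h>\theta\mid\gamma=k)$, so that $\bar F_k(h)$ is the *rank* within group $k$.

For $\mathcal I=[\alpha,\beta)\subset[0,1]$, let $\nu_k^{\mathcal I}$ be the law of $h$ given $\gamma=k$ and $\bar F_k(h)\in\mathcal I$. Its complementary distribution function is
$$\bar F_k^{\mathcal I}=\frac{\min\{\bar F_k,\beta\}-\min\{\bar F_k,\alpha\}}{\beta-\alpha}.$$
With independent $h\sim\nu_k^{\mathcal I}$ and $h'\sim\nu_{k'}^{\mathcal I}$, the partial statistical parity gap and the partial group AUC gap are
$$\mathrm{SP}^{\mathcal I}_{k,k'}=\sup_\theta|\bar F_k^{\mathcal I}(\theta)-\bar F_{k'}^{\mathcal I}(\theta)|,\qquad \mathrm{GAUC}^{\mathcal I}_{k,k'}=\big|\Pr(h\ge h')-\tfrac12\big|.$$
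We also use $\mathrm{TV}^{\mathcal I}_{k,k'}=\sup_A|\nu_k^{\mathcal I}(A)-\nu_{k'}^{\mathcal I}(A)|$, which bounds the disparity of every decision rule based on the score, monotone or not. Taking $\mathcal I=[0,1)$ gives the usual metrics. We write $x_+=\max\{x,0\}$ and $|E|$ for Lebesgue measure.

## 4 Sliding-Window Fairness

Fix $\mathcal I$. For $0\le a<b\le1$, let $\mathcal I_{a,b}=[\alpha+a(\beta-\alpha),\,\alpha+b(\beta-\alpha))$.

**Definition 4.1.** Let $\omega\in(0,1]$ and $\kappa\in[0,1/2)$. The score is *$(\omega,\kappa)$-window fair on $\mathcal I$* if
$$\mathrm{GAUC}^{\mathcal I_{a,a+\omega}}_{k,k'}\le\kappa\qquad\text{for all }a\in[0,1-\omega]\text{ and }k,k'\in\mathcal G.$$

Let $\Phi(\omega,\kappa)$ be the supremum of $\max_{k,k'}\mathrm{SP}^{\mathcal I}_{k,k'}$ over all score distributions with this property. For any model class, the feasible set of these constraints lies between two partial parity feasible sets:
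$$\{\max\mathrm{SP}^{\mathcal I}\le\kappa\omega\}\subset\{(\omega,\kappa)\text{-window fair}\}\subset\{\max\mathrm{SP}^{\mathcal I}\le\Phi(\omega,\kappa)\}.\tag{1}$$
The first inclusion is elementary and is verified below. Our task is to determine $\Phi$.

## 5 Equivalent Formulations

All constraints are pairwise, so we fix two groups $k,k'$ and drop the indices. Their *gap profile* $y$ is defined by
$$y\Big(\frac{\bar F_k^{\mathcal I}(\theta)+\bar F_{k'}^{\mathcal I}(\theta)}2\Big)=\frac{\bar F_k^{\mathcal I}(\theta)-\bar F_{k'}^{\mathcal I}(\theta)}2,$$
with $y=0$ outside $(0,1)$. Its graph is the between-group ROC curve, turned through $45^\circ$ and rescaled.

Let $\mathcal Y$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish outside $(0,1)$. For $z>0$, put
$$E_z^\pm=\{t:\pm y(t)>z\},\qquad\chi_z=\mathbf 1_{E_z^+}-\mathbf 1_{E_z^-}.$$
For $y\in\mathcal Y$, both sets are open subsets of $(z,1-z)$. The three lemmas of this section are proved in Section A.

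**Lemma 5.1.** *The gap profiles are exactly the elements of $\mathcal Y$. Moreover, $\mathrm{SP}^{\mathcal I}=2\|y\|_\infty$, $\mathrm{TV}^{\mathcal I}=\int|y'|$, and*
$$\mathrm{GAUC}^{\mathcal I_{a,b}}=\frac{2|B(a,b)|}{(b-a)^2},\qquad B(a,b):=\int_0^{(b-a)/2}\int_{a+z}^{b-z}\chi_z(t)\,dt\,dz.\tag{2}$$

Since $|B(a,b)|\le\int_a^b|y|$, the first inclusion in (1) follows. The lemma also shows that $\Phi$ does not depend on $\mathcal I$ or $\mathcal G$. Window fairness is preserved by the symmetries $y\mapsto-y$ and $y\mapsto y(1-\cdot)$.

The two ends of a window can be separated using the potentials
$$U(x)=\int_0^\infty\!\int_{-\infty}^{x-z}\chi_z(t)\,dt\,dz,\qquad V(x)=\int_0^\infty\!\int_{-\infty}^{x+z}\chi_z(t)\,dt\,dz.$$

**Lemma 5.2.** *A profile is $(\omega,\kappa)$-window fair if and only if $\|y\|_\infty<\omega/2$ and*
$$|U(a+\omega)-V(a)|\le\delta:=\kappa\omega^2/2\qquad\text{for all }a\in[0,1-\omega].\tag{3}$$

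A set *has period $\pi$ in an interval* if, of any two points of the interval at distance $\pi$, it contains both or neither. Let $m_\pm(z)=|E_z^\pm\cap(z,\omega-z)|$.

**Lemma 5.3.** *A profile is $(\omega,0)$-window fair if and only if the following hold:*

- *$\|y\|_\infty<\omega/2$;*
- *for every $z\in(0,\omega/2)$, both $E_z^+$ and $E_z^-$ have period $\omega-2z$ in $(z,1-z)$;*
- *$\int_0^{\omega/2}m_+=\int_0^{\omega/2}m_-$.*

*In that case, neither $E_z^+$ nor $E_z^-$ is all of $(z,1-z)$ for any $z\in(0,\omega/2)$.*

Thus, from one block of length $\omega$ to the next, the levels $\pm z$ move left by $2z$. This is motion along the characteristics of $\partial_ny=\partial_t(y|y|)$, with the block index $n$ as time.

## 6 Parity Guarantees

We begin with exact constraints. The proof is in Section B.

**Theorem 6.1.** *Every score that is $(\omega,0)$-window fair on $\mathcal I$ satisfies $\mathrm{TV}^{\mathcal I}_{k,k'}\le\omega$ for all $k,k'$, and equality is possible for every $\omega\in(0,1]$. Moreover,*
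$$\frac{\omega}{2\lceil1/\omega\rceil}\le\Phi(\omega,0)\le\frac{\omega}{2\lfloor1/\omega\rfloor}.$$
*In particular, $\Phi(\omega,0)=\omega^2/2$ when $1/\omega$ is an integer.*

For instance, exact AUC fairness on all windows of ten percentiles keeps selection rates within half a percentage point of each other at every threshold. The overlap of the windows is essential. AUC fairness on the ten deciles alone allows a gap of five points and total variation one (Section B.3).

With a positive tolerance the level sets need not be periodic, and a different argument is required. The proof is in Section C.

**Theorem 6.2.** *For all $\omega\in(0,1]$ and $\kappa\in(0,1/2)$,*
$$\frac1{11}\Big(\omega^2+\omega\sqrt\kappa\,\ln\frac1\kappa\Big)\le\Phi(\omega,\kappa)\le47\,\omega^2+20\,\omega\sqrt\kappa\,\ln\frac1\kappa.$$

The formula for $\bar F_k^{\mathcal I}$ gives $\mathrm{SP}^{\mathcal I_{a,a+\omega}}\le\mathrm{SP}^{\mathcal I}/\omega$. Hence AUC fairness on all windows implies partial statistical parity on each of those same windows, with tolerance $O(\omega+\sqrt\kappa\ln(1/\kappa))$.

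A second width can remove both the term $\omega^2$ and the logarithm. The proof is in Section D.

**Theorem 6.3.**

*(a) Let $0<\omega_1<\omega_2\le1$. A score that is both $(\omega_1,0)$- and $(\omega_2,0)$-window fair on $\mathcal I$ satisfies $\mathrm{SP}^{\mathcal I}_{k,k'}\le(\omega_1+\omega_2-1)_+$. The two widths force exact parity on $\mathcal I$ if and only if $\omega_1+\omega_2\le1$.*

*(b) Let $\omega\le1/3$. A score that is both $(\omega,\kappa)$- and $(2\omega,\kappa)$-window fair on $\mathcal I$ satisfies $\mathrm{SP}^{\mathcal I}_{k,k'}\le10\,\omega\sqrt\kappa$. A gap of $\omega\sqrt{2\kappa}$ remains possible even if tolerance $\kappa$ is imposed at every width in $[\omega,1]$.*

**Remark 6.4.** By (2), $B(a,a+\omega)$ is $\omega$-Lipschitz in $a$. Checking only a grid of positions with spacing $s$, endpoints included, therefore raises the tolerance by at most $s/\omega$. The total variation bound has no counterpart for $\kappa>0$. A zigzag with slopes $\pm1$ and amplitude at most $\kappa\omega/2$ is window fair by (1) and has total variation one.

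## 7 A Numerical Example

Take $\mathcal I=[0,1)$ and $\omega=1/2$. Split the score axis into seven intervals, or tiers, with tier 1 highest. Let scores be uniform within each tier, with the following masses in eighths.

| Tier | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Group $k$ | 2 | 0 | 1 | 2 | 1 | 0 | 2 |
| Group $k'$ | 1 | 1 | 2 | 0 | 2 | 1 | 1 |

The top four eighths of the two groups occupy tiers $(1,1,3,4)$ and $(1,2,3,3)$. Wins minus losses for group $k$ total $3+3-2-4=0$. This is the chain of Section B.3 with $M=2$, so the same balance holds on every window of width $1/2$. The parity gap is $1/8=\omega^2/2$ and the total variation is $1/2=\omega$, which attains both bounds of Theorem 6.1.

## 8 Conclusion

Partial group AUC fairness is weak on one interval but close to statistical parity on a sliding interval. We determined the remaining disparity up to absolute constants for all widths and tolerances, and exactly when $\kappa=0$ and $1/\omega$ is an integer. By (1), a user who imposes it on all narrow windows pays at least the accuracy cost of approximate parity over the whole range they cover. The results concern the fairness metrics themselves. Surrogates used in training add an approximation error that we have not analyzed.

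# Supplementary Materials

## A Proofs of the Equivalent Formulations

**Proof of Lemma 5.1.** Let $T=(\bar F_k^{\mathcal I}+\bar F_{k'}^{\mathcal I})/2$. Both summands are continuous and nonincreasing, so their difference changes by no more than their sum. Hence $y$ is well defined and belongs to $\mathcal Y$, and $\mathrm{SP}^{\mathcal I}=2\|y\|_\infty$.

Under the two laws, $T(h)$ has distribution functions $t\pm y(t)$ on $[0,1]$, and hence densities $1\pm y'$. The map $T$ is injective outside a countable union of intervals that is null for both laws. It therefore preserves total variation, which gives $\mathrm{TV}^{\mathcal I}=\int|y'|$.

Conversely, given $y\in\mathcal Y$, let $-h$ have densities $(\beta-\alpha)(1\pm y')$ on $[0,1]$ in the two groups. In both groups, add density $\alpha$ on $[-1,0]$ and density $1-\beta$ on $[1,2]$. Any further groups copy group $k$. This realizes $y$.

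For (2), put $u=\bar F_k^{\mathcal I}(h)$ and $v=\bar F_{k'}^{\mathcal I}(h')$. Given that both ranks lie in $\mathcal I_{a,b}$, the pair $(u,v)$ is uniform on $[a,b]^2$. With $t_1=T(h)$ and $t_2=T(h')$, we have $u=t_1+y(t_1)$ and $v=t_2-y(t_2)$.

Set $t=(u+v)/2$ and $z=(u-v)/2$. If $z<y(t)$, then $u<t+y(t)$ and $v>t-y(t)$. By monotonicity $t_1<t<t_2$, so $h>h'$. Likewise, $z>y(t)$ gives $h<h'$. Since $du\,dv=2\,dt\,dz$,
$$\Pr(h\ge h')-\frac12=\frac1{(b-a)^2}\iint_{a+|z|<t<b-|z|}\operatorname{sgn}(y(t)-z)\,dt\,dz.$$
For $z>0$, the integrands at $z$ and $-z$ sum to $2\chi_z(t)$ almost everywhere. This proves (2). ∎

**Proof of Lemma 5.2.** If $|y(t)|\ge\omega/2$, the window of width $\omega$ centered at $t$ lies in $[0,1]$. The integrand in (2) for this window is identically $1$ or identically $-1$, so its AUC gap is $1/2>\kappa$. If $\|y\|_\infty<\omega/2$, then $\chi_z=0$ for $z\ge\omega/2$, and $B(a,a+\omega)=U(a+\omega)-V(a)$. ∎

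By Fubini's theorem, $U$ and $V$ are Lipschitz, and almost everywhere
$$U'(x)=\int_0^\infty\chi_z(x-z)\,dz,\qquad V'(x)=\int_0^\infty\chi_z(x+z)\,dz.\tag{4}$$

**Proof of Lemma 5.3.** Under the three conditions, the inner integral in (2) runs over one period and equals $m_+(z)-m_-(z)$. Hence $B(a,a+\omega)=0$.

Conversely, assume (3) with $\delta=0$. The first condition is in Lemma 5.2, and the third is $B(0,\omega)=0$.

For fixed $x$, the function $y(x+z)-z$ is nonincreasing in $z$, and $y(x+z)+z$ is nondecreasing. So $z\mapsto\chi_z(x+z)$ equals $\operatorname{sgn}y(x)$ on an open interval $(0,c)$, possibly empty, and vanishes elsewhere. It is therefore determined by its integral. The same holds for $z\mapsto\chi_z(x-z)$. Differentiating $U(a+\omega)=V(a)$ and using (4), we get, for almost every $a\in(0,1-\omega)$,
$$\chi_z(a+z)=\chi_z(a+\omega-z)\qquad\text{for all }z>0.\tag{5}$$

We extend (5) to every $a\in(0,1-\omega)$. Suppose $y(a+z)>z\ge y(a+\omega-z)$. Replacing $(a,z)$ by $(a+\epsilon,z+\epsilon)$ with small $\epsilon>0$ makes both inequalities strict. They then persist on an interval of values of $a$, a contradiction. If the two points have the opposite roles, use $(a-\epsilon,z+\epsilon)$. The same argument applies to $-y$. This proves the second condition.

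Finally, if $E_z^+=(z,1-z)$, the Lipschitz property gives $y\ge0$. Then $m_-\equiv0$ while $m_+>0$ on $(0,z]$, contradicting the third condition. The case of $E_z^-$ is symmetric. ∎

We also record some properties of the potentials. Let $P(x)=\int_{-\infty}^xy$. For any compactly supported 1-Lipschitz function $f$, write $U[f]$ and $V[f]$ for its potentials.

**Lemma A.1.**

1. *If $p=y(t)$, then $V(t-|p|)=P(t)-p|p|/2$ and $U(t+|p|)=P(t)+p|p|/2$.*
2. *If $y(x)\ge0$, then $U(x)\le P(x)\le V(x)$. If $y(x)\le0$, both inequalities are reversed. In either case, $|V(x)-U(x)|\ge y(x)^2/2$.*
3. *Suppose $y$ has Lipschitz constant less than one. Then $U,V\in C^1$, the derivatives $U'(x)$ and $V'(x)$ have the sign of $y(x)$, and*
$$V'(t-|y(t)|)=U'(t+|y(t)|)=y(t).$$
*The map $\phi(x)=x+2|V'(x)|$ is an increasing homeomorphism of $\mathbb R$, and*
$$U'(\phi(x))=V'(x),\qquad U(\phi(x))=V(x)+V'(x)|V'(x)|.\tag{6}$$
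4. *The potentials commute with translation and are additive over functions that are nonzero on disjoint sets. If $f$ vanishes outside $(0,\ell)$ and $\int f=0$, then $U[f]$ and $V[f]$ vanish outside $(0,\ell)$.*

**Proof.** Note that $P(x)=\int_0^\infty\int_{-\infty}^x\chi_z\,dt\,dz$. By symmetry, it suffices to treat nonnegative values of $y$ in the pointwise statements.

(1) We have $P(t)-V(t-p)=\int_0^\infty\big(\int_{t-p+z}^t\chi_z\big)dz$. By the Lipschitz property, the inner integral is $p-z$ for $z<p$ and zero for $z\ge p$. This gives $p^2/2$. The computation for $U$ is the same.

(2) Let $p=y(x)\ge0$. Then $\chi_z\ge0$ on $(x-z,x+z)$, which gives the ordering. For $z<p$, we also have $\chi_z(t)=1$ when $|t-x|<\min\{z,p-z\}$. Hence $V(x)-U(x)\ge\int_0^p2\min\{z,p-z\}\,dz=p^2/2$.

(3) The maps $t\mapsto t\pm|y(t)|$ are increasing homeomorphisms. If $p=y(t)\ge0$, then $\chi_z(t-p+z)=\chi_z(t+p-z)=\mathbf 1_{z<p}$. So the integrals in (4) have the stated values and are continuous in $x$. The sign statement holds because $|y(t\pm p)-p|<p$ when $p>0$. Finally, $\phi$ sends $t-|y(t)|$ to $t+|y(t)|$, so (6) follows from part 1.

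(4) The first sentence is immediate. For the second, the function $\chi_z$ associated with $f$ vanishes outside $(z,\ell-z)$. Thus both potentials equal $0$ for $x\le0$ and equal $\int f$ for $x\ge\ell$. ∎

## B Proof of Theorem 6.1

Let $N=\lfloor1/\omega\rfloor$. In Sections B.1 and B.2, $y$ is $(\omega,0)$-window fair, and $c_\pm(z)$ is the number of components of $E_z^\pm$.

### B.1 Shrinking of the level sets

**Lemma B.1.** *Let $0<z<\omega/2$ and $0<c_+(z)<\infty$. Then $c_+(z)\ge N$, and $m_+(z+\epsilon)\le m_+(z)-2\epsilon\,c_+(z)$ for all small $\epsilon>0$. The same holds for $c_-$ and $m_-$.*

**Proof.** Put $\pi=\omega-2z$ and $\tilde E=E_z^++\pi\mathbb Z$. By Lemma 5.3, $\tilde E\cap(z,1-z)=E_z^+$ and $\tilde E\ne\mathbb R$. The components of $\tilde E$ are therefore bounded open intervals. Group them into classes modulo $\pi$.

In one class, let the members that meet $(z,1-z)$ be
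$$J_j=(l+j\pi,\ r+j\pi),\qquad0\le j<M.$$
Then $r>z$ and $l+(M-1)\pi<1-z$. Since $1-2z\ge N\pi$, we have $M\ge N$. Summing over the finitely many classes gives $c_+(z)=\sum M\ge N$ and $m_+(z)=\sum(r-l)$.

Take $\epsilon$ so small that, for every class,
$$2\epsilon<\min\{\pi,\ (r-l)/M,\ r-z,\ 1-z-l-(M-1)\pi\}.$$
Let $t\in E^+_{z+\epsilon}\cap J_j$, and put $t_i=t+(i-j)(\pi-2\epsilon)$. We claim that $t_0+\epsilon<r$.

This is clear if $t_0\le z+\epsilon$. Otherwise $t_0,\dots,t_j$ all lie in $(z+\epsilon,1-z-\epsilon)$, so they belong to $E^+_{z+\epsilon}$ by periodicity. The Lipschitz property gives $[t_i-\epsilon,t_i+\epsilon]\subset E_z^+$. Translating by $-i\pi$, we obtain
$$[t_0-(2i+1)\epsilon,\ t_0-(2i-1)\epsilon]\subset\tilde E,\qquad0\le i\le j.$$
The union of these intervals is connected and contains $t-j\pi\in J_0$. It therefore lies in $J_0$, which proves the claim.

The mirror argument gives $t_{M-1}-\epsilon>l+(M-1)\pi$. Together,
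$$l+(2M-1)\epsilon<t_0<r-\epsilon.$$
Modulo $\pi-2\epsilon$, the set $E^+_{z+\epsilon}$ is thus covered by one interval of length $r-l-2M\epsilon$ for each class. Summing these lengths proves the lemma. ∎

### B.2 Upper bounds

Banach's indicatrix formula states that $\int|y'|=\int_{\mathbb R}\#\{t\in[0,1]:y(t)=z\}\,dz$. In particular, almost every level set is finite. Each point of a finite nonzero level set is a crossing or a strict local extremum, and there are only countably many strict local extrema. Hence $\#\{y=\pm z\}=2c_\pm(z)$ for almost every $z>0$.

The functions $m_\pm$ are nonincreasing, and Lemma B.1 gives $-m_\pm'\ge2c_\pm$ almost everywhere. Consequently,
$$\mathrm{TV}^{\mathcal I}=2\int_0^{\omega/2}(c_++c_-)\le m_+(0+)+m_-(0+)\le\omega.$$

For the parity gap, assume by symmetry that $H:=\|y\|_\infty=\max y$. Lemma B.1 gives $-m_\pm'(z)\ge2N$ for almost every $z$ with $E_z^\pm\neq\emptyset$. Therefore
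$$m_+(z)\ge2N(H-z)_+,\qquad m_-(z)\le(m_-(0+)-2Nz)_+.$$
The third condition of Lemma 5.3 now yields
$$NH^2\le\int m_+=\int m_-\le\frac{m_-(0+)^2}{4N}.$$
So $m_+(0+)$ and $m_-(0+)$ are both at least $2NH$. Their sum is at most $\omega$, and hence $2H\le\omega/(2N)$.

### B.3 Extremal profiles

For $\rho>0$ and integers $0\le j<M$, define
$$\tau_j(t)=\Big(\min\Big\{\frac t{2M-2j-1},\frac{\rho-t}{2j+1}\Big\}\Big)_+,\qquad D_j(t)=\tau_j(t)-\tau_j(t-\rho).$$
The function $D_j$ is 1-Lipschitz, vanishes outside $(0,2\rho)$, and has integral zero. Its height is $\rho/(2M)$, and $\int|D_j'|=2\rho/M$. We have
$$\{\tau_j>z\}=\big((2M-2j-1)z,\ \rho-(2j+1)z\big).$$
Increasing $j$ by one shifts this interval by $-2z$, so
$$U[D_{j+1}]=V[D_j].\tag{7}$$

For $2\rho\le\omega$, call $y=\sum_{j<M}D_j(\cdot-x_0-j\omega)$ the *chain* with parameters $(x_0,\rho,M)$. It has $\int|y'|=2\rho$. By (7) and Lemma A.1(4),
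$$U(a+\omega)-V(a)=U[D_0](a+\omega-x_0)-V[D_{M-1}](a-x_0-(M-1)\omega).$$
This vanishes for all $a\in[0,1-\omega]$ provided $x_0+2\rho\le\omega$ and $x_0+M\omega\ge1$.

*Total variation.* Let $r=1-N\omega$. Add the chains $(0,r/2,N+1)$ and $(r,(\omega-r)/2,N)$, omitting the first if $r=0$. They occupy disjoint parts of $[0,1]$ and both meet the conditions above. Their sum is $(\omega,0)$-window fair and has $\int|y'|=\omega$.

*Parity gap.* Take the chain $(0,\omega/2,\lceil1/\omega\rceil)$, and clip its value at $t$ to $[-(1-t)_+,(1-t)_+]$. The result lies in $\mathcal Y$. Clipping does not change $\chi_z(t)$ for $t<1-z$, so it does not change (2). It also preserves the first peak, of height $\omega/(4\lceil1/\omega\rceil)$. This completes the proof of Theorem 6.1. ∎

For the comparison with disjoint windows, let $\omega=1/N$ and place a copy of $D_0$, with $M=1$ and $\rho=\omega/2$, in each cell $[j\omega,(j+1)\omega]$. Every cell has AUC gap zero, while $\mathrm{SP}^{\mathcal I}=\omega/2$ and $\mathrm{TV}^{\mathcal I}=1$.

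## C Proof of Theorem 6.2

For the upper bound, let $y$ be $(\omega,\kappa)$-window fair, and assume by symmetry that $H:=\|y\|_\infty=\max y$. If $\omega>1/10$, then $2H<\omega<10\omega^2$, so we assume $\omega\le1/10$.

Replacing $y$ by $(1-\epsilon)y$ changes every $B(a,b)$ by at most $\epsilon$, and the claimed bound is continuous in $\kappa$. We may therefore assume that $y$ has Lipschitz constant less than one, so that Lemma A.1(3) applies. Note that $0<\sqrt\delta<\omega/2$.

For $z>0$, define the largest rise above slope $z$ by
$$g(z)=\max_{s\le t}\int_s^t(y-z).$$
The Lipschitz property gives $g(z)\ge(H-z)_+^2$.

The value of $g(z)$ is unchanged if $y=P'$ is replaced by $V'$. Indeed, if either maximum is positive, the corresponding derivative equals $z$ at both optimal endpoints. By Lemma A.1(1) and (3), such pairs $(s,t)$ for $P$ correspond to such pairs $(s-z,t-z)$ for $V$, with the same value.

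### C.1 Rises are shorter than a window

**Lemma C.1.** *Let $\sqrt\delta\le z\le\omega/2$ and $0\le r\le x\le1$. If $\int_r^t(V'-z)\ge0$ for all $t\in[r,x]$, then $x-r<\omega$. In particular, $g(\sqrt\delta)\le\omega H$.*

**Proof.** Suppose $b=r+\omega\le x$. Put $q=(U'(b))_+<\omega/2$ and $t=b-2q\in(r,x]$. We have $V(t)\le U(b)-q^2$, by (6) if $q>0$ and by Lemma A.1(2) if $q=0$. Using (3),
$$\int_r^t(V'-z)\le\delta-q^2-z(\omega-2q)\le\delta-z(\omega-z)\le\delta-\sqrt\delta(\omega-\sqrt\delta)<0.$$
This is a contradiction.

If $g(\sqrt\delta)>0$, an optimal pair for $V$ lies in $(0,1)$ and satisfies the hypothesis. Since $V'\le H$, the last claim follows. ∎

### C.2 Halving the largest rise

**Lemma C.2.** *Let $z\ge\sqrt\delta$ and $\eta=\sqrt{2\delta+2\omega g(z)}$. Then $g(z+\eta)\le g(z)/2$.*

**Proof.** Suppose $g(z+\eta)>g(z)/2$. Then $z+\eta<H<\omega/2$. For $W\in\{U,V\}$ and $r\le s\le x$, define
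$$\begin{aligned}\Psi_W(r,s,x)&=\frac12\int_r^s(W'-z)+\int_s^x(W'-z-\eta)\\&=W(x)-\frac{W(s)+W(r)}2-(z+\eta)x+\Big(\frac z2+\eta\Big)s+\frac z2r.\end{aligned}\tag{8}$$
Let $\psi(x)=\max_{r\le s\le x}\Psi_V(r,s,x)$. The maximum exists because $V$ is bounded and $z>0$. The identity
$$\Psi_V=\frac12\int_r^x(V'-z)+\frac12\int_s^x(V'-z)-\eta(x-s)$$
shows that $\psi\le g(z)$ everywhere.

Reflection preserves both $g$ and window fairness. We may thus assume that an interval attaining $g(z+\eta)$ for $y$ has right endpoint $t\ge1/2$. The point $x_0=t-z-\eta$ then satisfies
$$(1-\omega)/2<x_0\le1,\qquad\psi(x_0)\ge g(z+\eta)>g(z)/2.$$

**Claim.** *If $2\omega\le x\le1$ and $\psi(x)>g(z)/2$, then some $x^*\in[x-\omega,x]$ satisfies $\psi(x^*)\ge\psi(x)+2\omega g(z)$.*

*Step 1: The maximizer.* Let $(r,s)$ attain $\psi(x)$. We have $s<x$, since otherwise $\psi(x)\le g(z)/2$.

We also have $r<s$. If $r=s$, moving $r$ to the left would give $V'(s)\le z$, while moving $r$ and $s$ together to the right would give $V'(s)\ge z+\eta$. The first-order conditions are therefore
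$$V'(r)=z,\qquad V'(s)=z+2\eta.$$
In particular, $r>0$.

Optimality in $r$ gives $\int_r^t(V'-z)\ge0$ for $t\in[r,s]$. Optimality in $s$ gives $\int_s^t(V'-z-2\eta)\ge0$ for $t\in[s,x]$. Hence Lemma C.1 applies, and $r>x-\omega\ge\omega$.

*Step 2: From $V$ to $U$.* Put $p=(V'(x))_+<\omega/2$ and
$$r'=\phi(r)=r+2z,\qquad s'=\phi(s)=s+2(z+2\eta),\qquad x'=x+2p.$$
We check that $\omega\le r'<s'<x'\le1$. If $p>0$, then $x'=\phi(x)$, and this follows from the monotonicity of $\phi$ and $\phi(1)=1$. If $p=0$, then $V'$ has a zero in $(s,x]$. That zero is fixed by $\phi$, so again $s'<x=x'$.

By (6), and by Lemma A.1(2) when $p=0$,
$$U(r')=V(r)+z^2,\qquad U(s')=V(s)+(z+2\eta)^2,\qquad U(x')\ge V(x)+p^2.$$
Substituting in (8) gives
$$\begin{aligned}\Psi_U(r',s',x')-\Psi_V(r,s,x)&\ge p^2-2(z+\eta)p+\frac{(z+2\eta)^2+z^2}2\\&=(p-z-\eta)^2+\eta^2.\end{aligned}$$

*Step 3: Back by one window.* All three new points lie in $[\omega,1]$, so (3) applies to each. The linear part of (8) is invariant under a common translation. Therefore
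$$\Psi_V(r'-\omega,s'-\omega,x'-\omega)\ge\Psi_U(r',s',x')-2\delta\ge\psi(x)+\eta^2-2\delta.$$
This proves the claim with $x^*=x'-\omega$.

Apply the claim $n=\lceil1/(4\omega)\rceil$ times, starting from $x_0$. This is allowed because $x_0-(n-1)\omega>1/4-\omega/2\ge2\omega$. We reach a point where $\psi>g(z)/2+2n\omega g(z)\ge g(z)$, a contradiction. ∎

### C.3 Upper bound

Set $z_0=\sqrt\delta$ and $z_{i+1}=z_i+\sqrt{2\delta+2\omega g(z_i)}$. Lemmas C.1 and C.2 give $g(z_i)\le2^{-i}\omega H$.

For $L=\lceil\log_2(1/\kappa)\rceil$, we obtain $g(z_L)\le\delta$, and so $H\le z_L+\sqrt\delta$. Since $\sqrt{2\delta}=\omega\sqrt\kappa$,
$$H\le(L+\sqrt2)\,\omega\sqrt\kappa+\omega\sqrt{2H}\sum_{i\ge0}2^{-i/2}=(L+\sqrt2)\,\omega\sqrt\kappa+(2+2\sqrt2)\,\omega\sqrt H.$$
The last term is at most $H/2+(2+2\sqrt2)^2\omega^2/2$. Hence
$$2H\le4(L+\sqrt2)\,\omega\sqrt\kappa+47\omega^2.$$
Finally, $L+\sqrt2\le(2+\sqrt2)\log_2(1/\kappa)\le5\ln(1/\kappa)$ for $\kappa<1/2$. This proves the upper bound.

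### C.4 Lower bound

The profile $y(t)=(\sqrt\delta-|t-1/2|)_+$ has $|B(a,b)|\le\int|y|=\delta$ on every window. Together with Theorem 6.1, this gives
$$\Phi(\omega,\kappa)\ge\omega\sqrt{2\kappa},\qquad\Phi(\omega,\kappa)\ge\omega^2/4.\tag{9}$$

To obtain the logarithm, we shear a narrow spike and cut off its top wherever it would overturn. Let $K=\min\{1/\omega,1/\sqrt{2\kappa}\}\ge1$. Let $2n+1$ be the largest odd integer at most $K$, so that $2n+1\ge K/3$. Put
$$\eta=\omega\sqrt{\kappa/8},\qquad\lambda(z)=(2n+1)\eta\,e^{-z/\eta},\qquad H_j=\eta\Big(\ln\frac{2n+1}{2|j|+1}\Big)_+\quad(j\in\mathbb Z).$$
Define $f_j\ge0$, with maximum $H_j$, by its level sets
$$\{f_j>z\}=(-2jz-\lambda(z),\ -2jz+\lambda(z)),\qquad0\le z<H_j.$$
On this range, $-\lambda'(z)\ge2|j|+1$. Both endpoints therefore move inward at speed at least one as $z$ increases, so $f_j$ is 1-Lipschitz. It vanishes outside $(-\omega/4,\omega/4)$ because $\lambda(0)\le\omega/4$. Also, $f_j=0$ for $|j|\ge n$.

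Let
$$d_j(t)=f_j(t-\omega/4)-f_j(t-3\omega/4),\qquad y=\sum_jd_j(\cdot-(j+n-1)\omega).$$
Then $y\in\mathcal Y$ and $\|y\|_\infty=H_0\le\omega/4$. For $a=(j+n-1)\omega+x$ with $x\in[0,\omega]$, Lemma A.1(4) gives
$$U(a+\omega)-V(a)=U[d_{j+1}](x)-V[d_j](x).$$
Levels below $\min\{H_j,H_{j+1}\}$ cancel, exactly as in (7). Each level $z$ between $H_j$ and $H_{j+1}$ contributes at most $2\lambda(z)$ in absolute value. Since $\lambda(H_j)=(2\min\{|j|,n\}+1)\eta$,
$$|U(a+\omega)-V(a)|\le2\eta\,|\lambda(H_j)-\lambda(H_{j+1})|\le4\eta^2=\delta.$$
So $y$ is $(\omega,\kappa)$-window fair, and
$$\Phi(\omega,\kappa)\ge2H_0\ge\omega\sqrt{\kappa/2}\,\ln(K/3).\tag{10}$$

It remains to combine the bounds. We have $1/\sqrt{2\kappa}=K\max\{1,\omega/\sqrt{2\kappa}\}$, and $(\ln x)_+\le x/e$ for $x>0$. Hence
$$\ln\frac1\kappa\le\ln18+2\ln\frac K3+\frac{\sqrt2\,\omega}{e\sqrt\kappa}.$$
By (9) and (10),
$$\omega^2+\omega\sqrt\kappa\ln\frac1\kappa\le\Big(4+\frac{4\sqrt2}e+\frac{\ln18}{\sqrt2}+2\sqrt2\Big)\Phi(\omega,\kappa)\le11\,\Phi(\omega,\kappa).$$
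This completes the proof of Theorem 6.2. ∎

## D Proof of Theorem 6.3

### D.1 Two exact widths

If $\omega_2=1$, the bound follows from Lemma 5.2. Otherwise, consider $z$ such that $(\omega_1+\omega_2-1)_+<2z<\omega_1$, and put $\pi_i=\omega_i-2z$. Then $\pi_1+\pi_2<1-2z$. The ratio $\pi_1/\pi_2$ is strictly monotone in $z$, so it is irrational for all but countably many $z$. Fix such a $z$.

Let $J\subset(z,1-z)$ be a half-open interval of length $\pi_1+\pi_2$. Send $t\in J$ to $t+\pi_1$ if that point lies in $J$, and to $t-\pi_2$ otherwise. This is an irrational rotation of $J$, and by Lemma 5.3 it preserves membership in $E_z^+$. All its orbits are dense and $E_z^+$ is open. Hence $E_z^+$ either contains $J$ or is disjoint from it.

The interiors of these intervals cover $(z,1-z)$. By connectedness, $E_z^+$ is empty or equals $(z,1-z)$, and Lemma 5.3 excludes the latter. The same holds for $E_z^-$. Letting $2z$ decrease to $(\omega_1+\omega_2-1)_+$ proves the bound in (a).

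For the converse, suppose $\Lambda=\omega_1+\omega_2>1$. Let $R$ be the rotation $x\mapsto x+\omega_1\pmod\Lambda$ of $[0,\Lambda)$. Choose $x_0\in(1,\Lambda)$ whose orbit avoids $0$ and $1$, and put $x_i=R^i(x_0)$. Then $x_1=x_0-\omega_2\in(0,1)$.

Every point is recurrent under a rotation, so there is a least $M\ge1$ with $x_{M+1}\in(1,\Lambda)$. The points $x_1,\dots,x_M$ are distinct and form a set $X\subset(0,1)$. If $x\in X$ and one of the points $x\pm\omega_i$ lies in $[0,1]$, that point is $R(x)$ or $R^{-1}(x)$. It therefore belongs to $X$.

Label $X$ by integers $j(x)$ as follows. Going from $x_i$ to $x_{i+1}$, add one if the step is $+\omega_1$, and subtract one if it is $-\omega_2$. Normalize the least label to zero. Then $0\le j(x)<M$, and $j(x+\omega_i)=j(x)+1$ whenever both points are in $X$.

Using the functions of Section B.3, set
$$y=\sum_{x\in X}D_{j(x)}(\cdot-x).$$
Choose $\rho$ so small that the supports are disjoint and lie in $[0,1]$, that $\|y\|_\infty<\omega_1/2$, and that $x+2\rho\le\omega_i$ whenever $x\in X$ and $x<\omega_i$.

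Fix $i$ and $a\in[0,1-\omega_i]$. The terms of $U(a+\omega_i)$ with $x<\omega_i$ vanish, as do the terms of $V(a)$ with $x>1-\omega_i$. The remaining terms are matched by $x\mapsto x+\omega_i$, and matched terms are equal by (7). Thus $y\ne0$ is exactly window fair at both widths. This proves (a).

### D.2 Widths $\omega$ and $2\omega$ with a tolerance

Let $a\in[0,1-2\omega]$ and $x=a+\omega$. Lemma 5.2 gives
$$|U(x)-V(a)|\le\delta,\qquad|U(x+\omega)-V(x)|\le\delta,\qquad|U(x+\omega)-V(a)|\le4\delta.$$
Hence $|V(x)-V(a)|\le5\delta$ and $|V(x)-U(x)|\le6\delta$. Put $z=\sqrt{12\delta}$. Lemma A.1(2) now gives
$$|y|\le z\ \text{ on }[\omega,1-\omega],\qquad|V(a)-P(a+\omega)|\le5\delta\ \text{ for }a\in[0,1-2\omega].\tag{11}$$

Suppose $H=\|y\|_\infty>z$. By symmetry, we may assume that $y=H$ at a point of $(0,\omega)$. Let $(s,t)$ be the component of $\{y>z\}$ that contains this point. Then $z\le s<t\le\omega\le1-2\omega$ and $y(s)=y(t)=z$. By Lemma A.1(1) and (11),
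$$z(t-s)+(H-z)^2\le P(t)-P(s)=V(t-z)-V(s-z)\le z(t-s)+10\delta.$$
In all cases, therefore,
$$2H\le2(\sqrt{12}+\sqrt{10})\sqrt\delta\le10\,\omega\sqrt\kappa.$$

Finally, the triangular profile at the start of Section C.4 has $|B(a,b)|\le\delta$ on every window. It is therefore $(\omega',\kappa)$-window fair for all $\omega'\ge\omega$, and its parity gap is $\omega\sqrt{2\kappa}$. This proves (b). ∎
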